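\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Sharp H\"older exponents of solution mappings]{Sharp H\"older Exponents in Robinson's Implicit Function Theorem with Applications to Quadratically Constrained Least Squares}
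\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Hu showed that a generalized equation inherits an upper H\"older exponent $\alpha<1$ from its linearization, provided that the linearization error is a small multiple of the $1/\alpha$-th power of the distance. We remove this flatness hypothesis for monotone problems and determine the best exponent that is then inherited. For convex minimization with a Lipschitz Hessian it is $\alpha$. For smooth monotone generalized equations it is $\min\{\alpha,3\alpha/(4-3\alpha)\}$, so a loss can occur exactly when $\alpha<1/3$. The best exponents for H\"older Jacobians are also found. For least squares in $n$ variables under $\ell$ convex quadratic and arbitrarily many linear inequalities, with Slater's condition and all data perturbed, we obtain the sharp exponent $1/(2^{\min\{\ell+1,n\}}-1)$. For a ball constraint we find the exact exponent at every parameter.
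\end{abstract}

\maketitle

\section{Introduction}

Optimality conditions, saddle point problems and variational inequalities that depend on data $p$ all lead to a solution mapping
\begin{equation}\label{eq:ge}
\cS(p):=\{x:\ 0\in F(p,x)+\T(x)\},
\end{equation}
with $F$ single-valued and $\T$ set-valued. A basic question is how far $\cS(p)$ can move away from a compact convex set $\X_0$ of solutions at $p_0$. One would like to read the answer off the simpler problem in which $F_0:=F(p_0,\cdot)$ is linearized at points of $\X_0$.

Robinson \cite{Rob} showed that this can be done when the linearized problems have upper Lipschitz inverses with nonempty convex values. Curved constraints often allow only a H\"older exponent $\alpha<1$. Wang and Hu \cite[Theorem~3.1]{WH} extended Robinson's theorem to this situation. If the linearized problems have exponent $\alpha$ and modulus $\lambda$, they require in addition that
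\begin{equation}\label{eq:flat}
\norm{F_0'(x)-F_0'(x_0)}\le \tfrac12\lambda^{-1/\alpha}\norm{x-x_0}^{1/\alpha-1}\qquad(x_0\in\X_0,\ x\text{ near }\X_0).
\end{equation}
This is a flatness condition. For $\alpha<1/2$ it forces the second derivative of $F_0$ to vanish on $\X_0$, so no amount of smoothness implies it. In the applications of \cite{WH}, $F_0$ is affine.

Related results have hypotheses of the same kind. Cibulka, Dontchev and Kruger \cite[Section~4]{CDK} note that strong H\"older subregularity is not stable under linearization, and they prove stability under perturbations that are calm of order $1/\alpha$; see also \cite{KLYZ}. Roubal \cite[Theorem~4.1]{Rou} imposes a blockwise order condition to preserve anisotropic semiregularity. Mordukhovich and Ouyang \cite{MO} allow Lipschitz perturbations, but for exponents at least $1$. The implicit function theorem for monotone problems of Smulansky, Hoheisel and Nghia \cite{SHN} concerns single-valued Lipschitz solution mappings. Other sufficient conditions for H\"older stability are given by Gfrerer and Klatte \cite{GK}.

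The application in \cite{WH} is the ball constrained least squares problem (Ball-LS)
\begin{equation}\label{eq:ball}
\min\ \tfrac12\norm{Ax-b}^2\quad\text{s.t.}\quad\norm x^2\le R^2,
\end{equation}
with $p=(A,b,R)$. There the exponents $1$, $1/2$ and $1/3$ are obtained when $\Delta:=\norm{A^\dag b}^2-R^2$ is positive, negative and zero, respectively. This refines, for least squares, the exponent $1/4$ in the error bound of Jiang and Li \cite{JL}, which rests on work of Wang and Pang \cite{WP}. General quadratic constraints are proposed in \cite{WH} as a further problem. The sequel \cite{WH2} treats selections and generalized derivatives, again for one ball.

This paper makes the following contributions.
\begin{enumerate}
\item For monotone problems we prove an implicit function theorem without \eqref{eq:flat} (Theorem~\ref{thm:main}). In convex minimization with a Lipschitz Hessian, every exponent $\alpha\in(0,1)$ is inherited, and one linearization suffices. For smooth monotone equations, every $\alpha\ge1/3$ is inherited, and a smaller $\alpha$ yields $3\alpha/(4-3\alpha)$. H\"older Jacobians are covered too. Without monotonicity, we find the optimal constant in \eqref{eq:flat}.
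\item All these exponents are best possible, already for variational inequalities in dimension at most three (Theorem~\ref{thm:sharp}).
\item We find the sharp exponent for a class of convex programs with quadratic constraints, including least squares, when the objective and the constraints are both perturbed (Theorem~\ref{thm:qc}). For \eqref{eq:ball} we find the exact exponent at every parameter (Theorem~\ref{thm:ball}). In particular, the exponent $1/2$ for $\Delta<0$ improves to $1$.
\end{enumerate}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:ge} contains the implicit function theorem and its sharpness, and Section~\ref{sec:ls} the applications. Section~\ref{sec:con} concludes. An error bound used in Section~\ref{sec:ls} is proved in Appendix~\ref{sec:app}.

\section{Preliminary}\label{sec:pre}

\subsection{Notations}
Vectors carry the Euclidean norm and matrices the spectral norm. We write $\B$ for the closed unit ball, $A^\dag$ for the Moore--Penrose inverse, and $\ri\cC$ and $N_\cC$ for the relative interior and the normal cone of a convex set $\cC$. Given a nonempty compact convex set $\X_0\subset\R^n$, let $P$ be the projection onto it, and put
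\[
d(x):=\norm{x-P(x)},\qquad \X_\theta:=\X_0+\theta\B .
\]
The letters $c,C$ denote positive constants that may change from line to line. They never depend on the variable point, residual or parameter.

\subsection{Continuity and Monotonicity}
\begin{definition}
A set-valued mapping $\cS$ is \emph{locally upper H\"older continuous with exponent $\alpha$} at $p_0$ if $\cS(p)\subseteq\cS(p_0)+C\norm{p-p_0}^\alpha\B$ for all $p$ near $p_0$. We then write $\cS\in\mathcal H_{p_0}(\alpha)$.
\end{definition}

A mapping $\T$ is \emph{monotone} if $\ip{y-y',x-x'}\ge0$ whenever $y\in\T(x)$ and $y'\in\T(x')$. It is \emph{maximal monotone} if, in addition, it has no proper monotone extension. Besides the fixed point theorems of Brouwer and Kakutani, we use three classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $\T$ is maximal monotone and $\kappa>0$, then $(I+\kappa^{-1}\T)^{-1}$ is single-valued and nonexpansive on all of $\R^n$ \cite{Min}.
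\item Monotone affine maps and subdifferentials of proper closed convex functions are maximal monotone. So is the sum of two maximal monotone mappings if the domain of one meets the interior of the domain of the other \cite[Chapter~12]{RW}.
\item The distance to a nonempty polyhedron is at most a constant times the violation of the linear equations and inequalities that define it \cite{Hof}.
\end{enumerate}

\section{Sharp H\"older Exponents for Generalized Equations}\label{sec:ge}

The results are stated and discussed in Section~\ref{sec:state}. The lemmas in Section~\ref{sec:lem} prepare the proofs, which occupy Sections~\ref{sec:proof} and~\ref{sec:sharp}.

\subsection{Implicit Function Theorem without Flatness}\label{sec:state}
Let $\Xi$ be a subset of a Euclidean space, $p_0\in\Xi$, and $\Omega\subseteq\R^n$ open and convex. Let $F:\Xi\times\Omega\to\R^n$ be continuous, with $F_0=F(p_0,\cdot)$ of class $C^1$, and let $\T:\R^n\rightrightarrows\R^n$ have closed graph. Let $\X_0$ be nonempty, compact and convex, with $\X_\gamma\subset\Omega$ for some $\gamma>0$. With $\cS$ as in \eqref{eq:ge}, put
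\begin{gather*}
\cL_{x_0}(x):=F_0(x_0)+F_0'(x_0)(x-x_0)+\T(x),\\
\cA_\delta(p):=\cS(p)\cap\X_\delta,\qquad
\mu_\delta(p):=\max_{x\in\X_\delta}\norm{F(p,x)-F_0(x)}.
\end{gather*}
Fix $\alpha\in(0,1)$ and $\lambda,\eta,\nu,L>0$. We consider the following conditions at a point $x_0\in\X_0$.
\begin{itemize}[leftmargin=3.2em]
\item[(A1)] $\X_0\subseteq\cL_{x_0}^{-1}(0)$.
\item[(A2)] $d(x)\le\lambda\norm y^\alpha$ whenever $x\in\X_\gamma$, $y\in\cL_{x_0}(x)$ and $\norm y\le\eta$.
\item[(A3)] $\cL_{x_0}^{-1}(y)\cap\X_\gamma$ is nonempty and convex whenever $\norm y\le\eta$.
\item[(J$_\nu$)] $\norm{F_0'(x)-F_0'(x_0)}\le L\norm{x-x_0}^\nu$ for all $x\in\X_\gamma$.
\end{itemize}
Together, (A1)--(A3) are the first three hypotheses of \cite[Theorem~3.1]{WH}. Condition (J$_1$) holds for some $L$ whenever $F_0'$ is locally Lipschitz.

\begin{theorem}[Implicit Function Theorem with Sharp Exponent]\label{thm:main}
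Assume one of the following, and define $\alpha_*$ accordingly.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \textup{(Convex case.)} $F_0=\nabla f$ with $f$ convex, $\T=\partial g$ with $g$ proper, closed and convex, and $\X_0\subseteq\cS(p_0)$. Conditions \textup{(A1), (A2), (J$_\nu$)} hold at one point $\bar x\in\ri\X_0$. Put
\[
\alpha_*=\min\Big\{\alpha,\ \frac{2\nu}{1+\nu}\cdot\frac{\alpha}{1-\alpha}\Big\}.
\]
\item \textup{(Monotone case.)} $F_0$ is monotone, $\T$ is maximal monotone, and \textup{(A1), (A2), (J$_\nu$)} hold at every point of $\X_0$. Put
\[
\alpha_*=\min\Big\{\alpha,\ \frac{\nu}{1+\nu}\cdot\frac{\alpha}{1-\alpha}\Big\}.
\]
\item \textup{(Smooth monotone case.)} $F_0$ is monotone and of class $C^\infty$, $\T$ is maximal monotone, and \textup{(A1), (A2)} hold at every point of $\X_0$. Put
\[
\alpha_*=\min\Big\{\alpha,\ \frac{3\alpha}{4-3\alpha}\Big\}.
\]
\item \textup{(Flat case.)} Conditions \textup{(A1)--(A3), (J$_\nu$)} hold at every point of $\X_0$, with $\nu=1/\alpha-1$ and $\alpha L\lambda^{1/\alpha}<1$. Put $\alpha_*=\alpha$.
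\end{enumerate}
Then there are $K>0$ and $\bar\delta\in(0,\gamma]$ with the following property. Each $\delta\in(0,\bar\delta]$ admits a neighborhood $\mathcal W$ of $p_0$ in $\Xi$ such that
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item $\cA_\delta$ has nonempty values and closed graph relative to $\mathcal W$;
\item $\cA_\delta(p_0)=\X_0$;
\item $\cA_\delta(p)\subseteq\X_0+K\mu_\delta(p)^{\alpha_*}\B$ for all $p\in\mathcal W$.
\end{enumerate}
In particular, $\cA_\delta\in\mathcal H_{p_0}(\alpha_*\beta)$ if $\mu_\delta(p)=O(\norm{p-p_0}^\beta)$.
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\alpha\in(0,1)$ and $\nu>0$. In each of the cases \textup{(a), (b), (c)} there is a problem satisfying the hypotheses, with
\[
n\le3,\qquad \X_0=\{0\},\qquad \T=N_\cC,\qquad F(p,x)=F_0(x)-p,\qquad p_0=0,
\]
such that $\cA_\delta\notin\mathcal H_0(\alpha')$ for all $\delta>0$ and $\alpha'>\alpha_*$. In case \textup{(c)}, $F_0$ can be taken to be a polynomial map of degree at most three. In case \textup{(d)}, the conclusions may fail if $\alpha L\lambda^{1/\alpha}=1$.
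\end{theorem}

\begin{remark}
\begin{enumerate}[label=(\arabic*)]
\item In (a)--(c) the constant $L$ is unrestricted, (A3) is not assumed, and the perturbed maps $F(p,\cdot)$ need not be monotone or differentiable.
\item In (a), $\alpha_*=\alpha$ exactly when $\nu\ge(1-\alpha)/(1+\alpha)$. This threshold is always below $1$, whereas the order $(1-\alpha)/\alpha$ in \eqref{eq:flat} is unbounded. For $\alpha=1/3$, a $\frac12$-H\"older Hessian suffices.
\item Condition \eqref{eq:flat} gives $\alpha L\lambda^{1/\alpha}\le\alpha/2$. So (d) covers the hypotheses of \cite[Theorem~3.1]{WH} for $\alpha<1$, the only range in which flatness is assumed there. The proof of (d) is that of \cite{Rob,WH} with a sharper remainder estimate.
\item Cases (a)--(c) need a different argument, because the norm of the linearization error is too large to be absorbed. We use monotonicity to bound one inner product with this error from one side.
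\end{enumerate}
\end{remark}

For the rest of Section~\ref{sec:ge}, put $k:=1/\alpha>1$. In cases (a), (b), (c), the number $1/\alpha_*$ equals, respectively,
\begin{equation}\label{eq:k}
\max\Big\{k,\frac{(k-1)(1+\nu)}{2\nu}\Big\},\qquad
\max\Big\{k,\frac{(k-1)(1+\nu)}{\nu}\Big\},\qquad
\max\Big\{k,\frac{4k}3-1\Big\}.
\end{equation}

\subsection{Technical Lemmas}\label{sec:lem}
The first lemma turns (A2) into a lower bound for an inner product. The proximal step it uses is a familiar device, in the spirit of Br{\o}ndsted and Rockafellar \cite{BR}.

\begin{lemma}\label{lem:prox}
Suppose that $\cL_{x_0}$ is maximal monotone and that \textup{(A1), (A2)} hold at $x_0$. Put $c_0:=(2\lambda)^{-k}/4$. If $0<r:=d(x)\le\min\{\gamma,2\lambda\eta^\alpha\}$, then there are $z$ and $z^*\in\cL_{x_0}(z)$ with
\[
\norm{z-P(x)}\le r,\qquad \ip{z^*,x-z}\ge c_0r^{k+1}.
\]
\end{lemma}
\begin{proof}
Let $\kappa:=(r/2\lambda)^k/r$. By (F1) there is $z$ with $z^*:=\kappa(x-z)\in\cL_{x_0}(z)$. Since $0\in\cL_{x_0}(P(x))$, monotonicity gives $\ip{x-z,z-P(x)}\ge0$. Hence $\norm{x-z}^2+\norm{z-P(x)}^2\le r^2$. So $z\in\X_\gamma$ and $\norm{z^*}\le(r/2\lambda)^k\le\eta$. By (A2), $d(z)\le r/2$. Therefore $\norm{x-z}\ge r/2$, and $\ip{z^*,x-z}\ge\kappa r^2/4=c_0r^{k+1}$.
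\end{proof}

\begin{lemma}[One-sided Estimate for Monotone Maps]\label{lem:mono}
Let $G$ be monotone and $C^1$ on a neighborhood of $\gamma\B$, with $G(0)=0$. Put $M:=G'(0)$ and $\omega(u):=\ip{G(u),u}$. For $\norm w\le\norm h=r\le\min\{1,\gamma/2\}$, let
\[
E:=\ip{Mw-G(h),\,h-w}.
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\norm{G(u)-Mu}\le L\norm u^{1+\nu}$ on $\gamma\B$, then
\[
E\le\omega(h)/t+2Lt^\nu r^{2+\nu}\qquad(0<t\le1).
\]
\item If $G$ is $C^N$ with $N\ge4$, then
\[
E\le K_0\Big(\frac{\omega(h)+r^{N+1}}t+t^3r^4\Big)\qquad(0<t\le1/K_0),
\]
where $K_0\ge1$ depends only on $N$ and on bounds for the derivatives of $G$ up to order $N$ on $\gamma\B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity gives $\omega\ge0$, $\ip{Mw,w}\ge0$ and
\begin{equation}\label{eq:pair}
\ip{G(v),u}+\ip{G(u),v}\le\omega(v)+\omega(u)\qquad(u,v\in\gamma\B).
\end{equation}
Expanding $E$ and dropping the term $-\omega(h)$, we get
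\begin{equation}\label{eq:E}
E\le\ip{G(h),w}+\ip{Mw,h}-\ip{Mw,w}.
\end{equation}

(i) Apply \eqref{eq:pair} to $(v,u)=(h,tw)$. Replacing $G(tw)$ by $tMw$ changes $\ip{G(tw),h-tw}$ by at most $2L(tr)^{1+\nu}r$. Dividing by $t$ gives
\[
\ip{G(h),w}+\ip{Mw,h}\le\omega(h)/t+t\ip{Mw,w}+2Lt^\nu r^{2+\nu}.
\]
Now use \eqref{eq:E}.

(ii) \emph{Step 1. Reflection of $h$.} The function $\varphi(s):=\ip{G(sh),h}$ is nondecreasing and $\varphi(0)=0$. Thus $0\le\varphi\le\omega(h)$ on $[0,1]$. Its Taylor polynomial $\pi$ of degree $N-1$ at $0$ satisfies $|\varphi-\pi|\le Cr^{N+1}$ on $[-1,1]$. Equivalence of norms on polynomials of degree less than $N$ gives $|\pi(-1)|\le C\max_{[0,1]}|\pi|$. Hence
\begin{equation}\label{eq:refl}
\omega(-h)=-\varphi(-1)\le C\big(\omega(h)+r^{N+1}\big).
\end{equation}

\emph{Step 2. Bound for $\omega$.} By Taylor's formula,
\[
\omega(u)+\omega(-u)=\ip{G(u)-G(-u),u}=2\ip{Mu,u}+O(\norm u^4).
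\]
Both terms on the left are nonnegative, so
\begin{equation}\label{eq:omega}
\omega(u)\le2\ip{Mu,u}+C\norm u^4\qquad(u\in\gamma\B).
\end{equation}

\emph{Step 3. Cancellation.} Let $\norm u\le r$. Add the inequalities \eqref{eq:pair} for the pairs
\[
(h,u),\quad(h,-2u),\quad(-h,u),\quad(-h,-u)
\]
with weights $8,1,6,6$. The terms containing $G(-h)$ on the left cancel, and the left side becomes
\[
6\ip{G(h),u}+\ip{2G(u)+G(-2u)-6G(-u),\,h}.
\]
The number $2+(-2)^j-6(-1)^j$ equals $6,0,0$ for $j=1,2,3$. Therefore
\[
2G(u)+G(-2u)-6G(-u)=6Mu+O(\norm u^4).
\]
Bounding the right side by \eqref{eq:refl} and \eqref{eq:omega}, we obtain
\[
\ip{G(h),u}+\ip{Mu,h}\le K_0\big(\omega(h)+r^{N+1}+\ip{Mu,u}+\norm u^4\big)
\]
for some $K_0\ge1$. Take $u=tw$ and divide by $t$. For $t\le1/K_0$, the term $K_0t\ip{Mw,w}$ is absorbed by the last term of \eqref{eq:E}.
\end{proof}

A convex polynomial exceeds its linearization by at least a fixed fraction of its second order term, as shown by Ahmadi, Chaudhry and Zhang \cite{ACZ}. The next lemma is a local counterpart for functions of finite smoothness.

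\begin{lemma}[Lower Estimate for Convex Functions]\label{lem:cvx}
Let $f$ be convex and $C^2$ on $\Omega$, let $\bar x\in\ri\X_0$, and put
\[
M:=\nabla^2f(\bar x),\qquad D(x):=f(x)-f(\bar x)-\ip{\nabla f(\bar x),x-\bar x}.
\]
Suppose that $D=0$ on $\X_0$ and that $F_0=\nabla f$ satisfies \textup{(J$_\nu$)} at $\bar x$. Then $\nabla f$ is constant on $\X_0$. Moreover, if $r:=d(x)\in(0,\gamma]$ and $u:=\norm{M(x-\bar x)}$, then
\[
D(x)\ge c\min\{u^2,\ r(u/r)^{1+1/\nu}\}.
\]
\end{lemma}
\begin{proof}
Since $D\ge0$, we have $\nabla D=0$ on $\X_0$. Differentiating along segments gives $M(x_0-\bar x)=0$ for $x_0\in\X_0$. Thus $u=\norm{Mh}$, where $h:=x-P(x)$. We may assume $u>0$.

As $\X_0$ is bounded and $\bar x\in\ri\X_0$, there is $\theta\in(0,1)$, independent of $x$, such that $\bar x=\theta P(x)+(1-\theta)x_1$ for some $x_1\in\X_0$. Then $\bar x+\theta h=\theta x+(1-\theta)x_1$, so $D(\bar x+\theta h)\le D(x)$. For $0<s\le r$, put $w:=sMh/u$. The gradient inequality at $\bar x+w$, together with $D(\bar x+w)\ge0$ and (J$_\nu$), gives
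\[
D(x)\ge\ip{\nabla D(\bar x+w),\theta h-w}\ge\theta su-\norm Ms^2-2Ls^{1+\nu}r.
\]
Choose $s:=\min\{\theta u/(4\norm M),\,(\theta u/(8Lr))^{1/\nu}\}$. This is at most $r$ because $u\le\norm Mr$. We get $D(x)\ge\theta su/2$, which proves the claim.
\end{proof}

The last lemma supplies the examples for cases (a) and (b). Subscripts on $\Phi$ and $\Psi$ denote partial derivatives.

\begin{lemma}\label{lem:psi}
Let $\beta>\nu>0$. There is a $C^2$ function $\Psi(a,v)$ on $\R^2$, convex in $a$ and concave in $v$, with $\nabla\Psi(0)=0$ and $\norm{\nabla^2\Psi(a,v)}\le C\norm{(a,v)}^\nu$, and there is a sequence $r_j\downarrow0$ such that
\begin{equation}\label{eq:psi}
\Psi_a(0,r_j)\ge r_j^{1+\beta},\qquad|\Psi_v(0,r_j)|\le Cr_j^{\beta(1+\nu)/\nu}.
\end{equation}
\end{lemma}
\begin{proof}
Take $\sigma\in C^\infty(\R)$ with $\sigma(s)=s$ for $|s|\le1$ and $\sigma(s)=0$ for $|s|\ge2$. Take $\rho\in C^\infty(\R)$, vanishing on $[-\frac12,\frac12]$, such that $\rho''$ has compact support and $\rho''\ge(\max|\sigma|)\,|\sigma''|$. The function
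\[
\Phi(a,v):=av-\sigma(a)\sigma(v)+\rho(a)-\rho(v)
\]
is convex in $a$ and concave in $v$. It has bounded Hessian and vanishes on $[-\frac12,\frac12]^2$. Also $\Phi_a(0,v)=v$ for $v\ge2$, and $\Phi_v(0,v)=-\rho'(v)$ is bounded.

Since $\beta>\nu$, we can choose $r_j\downarrow0$ such that $\tau_j:=r_j^{\beta/\nu}$ satisfies $2\tau_j\le r_j$ and $4r_{j+1}\le\tau_j$. Then $\tau_{j+1}\le\tau_j/8$. Define
\[
\Psi(a,v):=\sum_i\tau_i^{2+\nu}\,\Phi(a/\tau_i,v/\tau_i).
\]
The $i$-th term has Hessian $O(\tau_i^\nu)$ and vanishes where $\norm{(a,v)}\le\tau_i/2$. So the series converges in $C^2$ on bounded sets, and the Hessian bound follows by summing a geometric series. Near $(0,r_j)$ the terms with $i<j$ vanish, while $r_j/\tau_i\ge2$ for $i\ge j$. Hence
\[
\Psi_a(0,r_j)=r_j\sum_{i\ge j}\tau_i^\nu\ge r_j^{1+\beta},\qquad
|\Psi_v(0,r_j)|\le C\sum_{i\ge j}\tau_i^{1+\nu}\le C\tau_j^{1+\nu}.\qedhere
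\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
In all cases $\X_0\subseteq\cS(p_0)$, by assumption or by (A1).

\medskip\noindent\textbf{Part I. An error bound.}
We show that there are $K$ and $\bar\delta$ such that
\begin{equation}\label{eq:eb}
d(x)\le K\norm y^{\alpha_*}\qquad\text{whenever }x\in\X_{\bar\delta}\text{ and }y\in F_0(x)+\T(x).
\end{equation}
Take $\bar\delta\le\min\{1,\gamma/2,2\lambda\eta^\alpha\}$. For such $x$ and $y$, write $r:=d(x)$ and $\varepsilon:=\norm y$. We may assume $r>0$.

\medskip\noindent\textbf{Part I.1. Case (a).}
Let $D$, $M$ and $u$ be as in Lemma~\ref{lem:cvx}, and put
\[
H(x):=g(x)-g(\bar x)+\ip{\nabla f(\bar x),x-\bar x}.
\]
Both $D$ and $H$ are nonnegative, and $D+H=f+g-\min_\Omega(f+g)$. So both vanish on $\X_0$, and the subgradient inequality gives
\begin{equation}\label{eq:DH}
D(x)+H(x)\le\ip{y,x-P(x)}\le\varepsilon r.
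\end{equation}
The nonnegative convex function $q(x):=\frac12\ip{M(x-\bar x),x-\bar x}+H(x)$ has subdifferential $\cL_{\bar x}$. With $z,z^*$ from Lemma~\ref{lem:prox},
\[
c_0r^{k+1}\le q(z)+\ip{z^*,x-z}\le q(x)\le\tfrac12\norm{M^\dag}u^2+\varepsilon r.
\]
Thus $\varepsilon\ge c_0r^k/2$ or $u\ge cr^{(k+1)/2}$. In the second case, \eqref{eq:DH} and Lemma~\ref{lem:cvx} give
\[
\varepsilon\ge D(x)/r\ge c\min\{r^k,\ r^{(k-1)(1+\nu)/(2\nu)}\}.
\]
By \eqref{eq:k}, $\varepsilon\ge cr^{1/\alpha_*}$ in both cases.

\medskip\noindent\textbf{Part I.2. Cases (b) and (c).}
Let $x_0:=P(x)$. By (F2), $\cL_{x_0}$ is maximal monotone. Take $z,z^*$ from Lemma~\ref{lem:prox}. We use the notation of Lemma~\ref{lem:mono} with
\[
G(u):=F_0(x_0+u)-F_0(x_0),\qquad h:=x-x_0,\qquad w:=z-x_0.
\]
We have
\[
y-F_0(x)\in\T(x),\qquad-F_0(x_0)\in\T(x_0),\qquad z^*-F_0(x_0)-Mw\in\T(z).
\]
Compare the first inclusion with each of the other two. Monotonicity of $\T$ gives
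\begin{equation}\label{eq:two}
\omega(h)\le\varepsilon r,\qquad c_0r^{k+1}\le\ip{z^*,h-w}\le2\varepsilon r+E.
\end{equation}

In case (b), Lemma~\ref{lem:mono}(i) and \eqref{eq:two} give
\[
c_0r^k\le3\varepsilon/t+2Lt^\nu r^{1+\nu}\qquad(0<t\le1).
\]
Choose $t:=\min\{1,(c_0r^{k-1-\nu}/(4L))^{1/\nu}\}$. The last term is then at most $c_0r^k/2$. So $\varepsilon\ge c_0tr^k/6\ge cr^{1/\alpha_*}$ by \eqref{eq:k}.

In case (c), fix an integer $N\ge4$ with $N>1/\alpha_*$. Since $\X_\gamma$ is compact, one constant $K_0$ in Lemma~\ref{lem:mono}(ii) serves for all $x_0\in\X_0$. By \eqref{eq:two},
\[
c_0r^k\le(K_0+2)(\varepsilon+r^N)/t+K_0t^3r^3\qquad(0<t\le1/K_0).
\]
Fix $t_0\in(0,1/K_0]$ with $K_0t_0^3\le c_0/2$, and choose $t:=t_0r^{\max\{0,\,k/3-1\}}$. The last term is again at most $c_0r^k/2$. Since $tr^k=t_0r^{1/\alpha_*}$, we get $\varepsilon+r^N\ge cr^{1/\alpha_*}$. As $N>1/\alpha_*$, the term $r^N$ is absorbed once $\bar\delta$ is small.

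\medskip\noindent\textbf{Part I.3. Case (d).}
Put $\zeta(x):=F_0(P(x))+F_0'(P(x))(x-P(x))-F_0(x)$. Integrating (J$_\nu$) along the segment from $P(x)$ to $x$ gives
\[
\norm{\zeta(x)}\le Lr^{1+\nu}/(1+\nu)=\alpha Lr^k.
\]
Decrease $\bar\delta$ so that $\alpha L\bar\delta^k\le\eta/2$. If $\varepsilon\le\eta/2$, then (A2) applies to $y+\zeta(x)\in\cL_{P(x)}(x)$ and gives $(1-\alpha L\lambda^k)r^k\le\lambda^k\varepsilon$. If $\varepsilon>\eta/2$, then $r\le1\le(2\varepsilon/\eta)^\alpha$. This completes the proof of \eqref{eq:eb}.

\medskip\noindent\textbf{Part II. Existence of solutions.}
Fix $\delta\in(0,\bar\delta]$. By continuity of $F$ and compactness of $\X_\delta$, we have $\mu_\delta(p)\to0$ as $p\to p_0$.

In cases (a)--(c), $\T+N_{\X_\delta}$ is maximal monotone by (F2). So $J:=(I+\T+N_{\X_\delta})^{-1}$ maps $\R^n$ continuously into $\X_\delta$. By Brouwer's theorem, $x=J(x-F(p,x))$ for some $x\in\X_\delta$. Hence there is $v\in N_{\X_\delta}(x)$ with
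\[
y:=F_0(x)-F(p,x)-v\in F_0(x)+\T(x).
\]
Suppose $v\ne0$. Then $d(x)=\delta$. Since $P(x)+\delta\B\subseteq\X_\delta$, the vector $v$ is a positive multiple of $x-P(x)$. Monotonicity of $F_0+\T$ gives $\ip{y,x-P(x)}\ge0$, and so $\norm v\le\mu_\delta(p)$. Now \eqref{eq:eb} yields $\delta\le K(2\mu_\delta(p))^{\alpha_*}$, which is false for $p$ near $p_0$. For such $p$, therefore, $v=0$ and $x\in\cA_\delta(p)$.

In case (d), let $p$ satisfy $\mu_\delta(p)\le\eta/2$ and $\lambda^k(\mu_\delta(p)+\alpha L\delta^k)\le\delta^k$. Both hold near $p_0$. On $\X_\delta$ consider the mapping
\[
x\mapsto\cL_{P(x)}^{-1}\big(\zeta(x)+F_0(x)-F(p,x)\big)\cap\X_\gamma .
\]
Its graph is closed, its values are nonempty and convex by (A3), and they lie in $\X_\delta$ by (A2). Kakutani's theorem gives a fixed point, which belongs to $\cA_\delta(p)$.

\medskip\noindent\textbf{Part III. Conclusions (R1)--(R3).}
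The graph of $\cA_\delta$ is closed because $F$ is continuous and $\T$ has closed graph. With Part~II, this gives (R1). For $x\in\cA_\delta(p)$, apply \eqref{eq:eb} with $y=F_0(x)-F(p,x)$. This gives (R3), and taking $p=p_0$ gives (R2).\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}
We take $\Omega=\R^n$ and $\gamma=\eta=1$. In cases (a)--(c) it suffices to verify the hypotheses and to find, for a sequence of numbers $r\downarrow0$, points $x\to0$ and parameters $p$ with
\begin{equation}\label{eq:wit}
x\in\cS(p),\qquad\norm x\ge r,\qquad\norm p\le Cr^{1/\alpha_*}.
\end{equation}

\medskip\noindent\textbf{Part I. Case (a).}
Let $\kappa:=(k+1)/2$ and $\cC:=\{(u,v)\in\R^2:u\ge|v|^\kappa\}$. We shall use convex functions $f$ with $\nabla f(0)=0$ and $\nabla^2f(0)=\diag(1,0)$. Then $\cL_0(x)=(u,0)+N_\cC(x)$ for $x=(u,v)$, and (A1) holds. If $y\in\cL_0(x)$ and $\norm x\le1$, then $\norm x\le2u^{1/\kappa}$. Hence
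\[
(\norm x/2)^{k+1}\le u^2\le\ip{y,x}\le\norm y\norm x,
\]
which gives (A2).

If $\alpha_*=\alpha$, take $f=u^2/2$ and $x=(r^\kappa,r)$. Since $r^\kappa(-1,\kappa r^{\kappa-1})\in N_\cC(x)$, condition \eqref{eq:wit} holds with $p=(0,\kappa r^k)$.

If $\alpha_*<\alpha$, then $k-1>\nu(k+1)$, so $\beta:=(k-1)/2>\nu$. With $\Psi$ from Lemma~\ref{lem:psi}, define
\[
f(u,v):=\max_{a\in\R}\{au-\tfrac12a^2-\Psi(a,v)\}.
\]
This is a supremum of convex functions of $(u,v)$, hence convex. The maximizer $a(u,v)$ is the unique solution of $u=a+\Psi_a(a,v)$. It is $C^1$ because $\Psi_{aa}\ge0$, and $a(0,0)=0$. We have $\nabla f=(a,-\Psi_v(a,v))$ and
\[
f_{uu}=\frac1{1+\Psi_{aa}},\qquad f_{uv}=\frac{-\Psi_{av}}{1+\Psi_{aa}},\qquad f_{vv}=-\Psi_{vv}+\frac{\Psi_{av}^2}{1+\Psi_{aa}}.
\]
So $\nabla f(0)=0$ and $\nabla^2f(x)=\diag(1,0)+O(\norm x^\nu)$ on $\B$, which is (J$_\nu$). By \eqref{eq:psi}, the point $x:=(\Psi_a(0,r_j),r_j)$ lies in $\cC$. At this point $a=0$. Thus \eqref{eq:wit} holds with $r=r_j$ and $p:=\nabla f(x)=(0,-\Psi_v(0,r_j))$.

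\medskip\noindent\textbf{Part II. Cases (b) and (c).}
Write $x=(v,t,a)\in\R^3$, and let
\[
\cC:=\{x:\ |v|^k\le t,\ \ a\le v,\ \ a\ge0\},\qquad Mx:=(0,a,-t).
\]
The matrix $M$ is skew-symmetric. We shall take $F_0(x)=Mx+G(x)$, where $G$ is monotone, $G(0)=0$ and $G'(0)=0$. Then $F_0$ is monotone, $\cL_0=M+N_\cC$, and (A1) holds.

To check (A2), let $y\in\cL_0(x)$ with $\norm x\le1$. The three constraints satisfy Slater's condition. So they have complementary multipliers $m_1,m_2,m_3\ge0$ with
\[
y_1=km_1v^{k-1}-m_2,\qquad y_2=a-m_1,\qquad y_3=m_2-m_3-t.
\]
We claim that $t\le C\norm y$. If $m_2=0$, then $t\le-y_3$. If $m_2>0$, then $a=v$, and elimination of $m_1$ and $m_2$ gives
\begin{equation}\label{eq:tm}
t+m_3=kv^k+O(\norm y).
\end{equation}
It remains to see that $v^k=O(\norm y)$. If $m_1=0$ or $v=0$, then $v^k\le v\le\norm y$. Otherwise $t=v^k$ and $m_3=0$, and \eqref{eq:tm} gives $(k-1)v^k=O(\norm y)$. This proves the claim. Since $\norm x\le3t^{1/k}$, (A2) follows.

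If $\alpha_*=\alpha$, take $G=0$, $x=(r,r^k,0)$ and $p=Mx=(0,0,-r^k)$.

If $\alpha_*<\alpha$ in case (b), then $\beta:=k-1>\nu$. With $\Psi$ from Lemma~\ref{lem:psi}, take
\[
G(x):=(-\Psi_v(a,v),\,0,\,\Psi_a(a,v)).
\]
The symmetric part of $G'$ is $\diag(-\Psi_{vv},0,\Psi_{aa})$, so $G$ is monotone. Condition (J$_\nu$) holds as well. By \eqref{eq:psi}, $x:=(r_j,\Psi_a(0,r_j),0)$ lies in $\cC$. Thus \eqref{eq:wit} holds with $r=r_j$ and $p:=F_0(x)=(-\Psi_v(0,r_j),0,0)$.

If $\alpha_*<\alpha$ in case (c), then $k>3$. Take $G(x):=(0,0,a^3)$. For $0<r\le1$, the point $x:=(r,r^k,r^{k/3})$ lies in $\cC$, and $F_0(x)=(0,r^{k/3},0)$. Adding the normal vector $r^{k/3}(kr^{k-1},-1,0)$ gives \eqref{eq:wit} with $p=(kr^{4k/3-1},0,0)$.

\medskip\noindent\textbf{Part III. Case (d).}
On $\R$, let $\T(x)=|x|^{k-1}x$ and $F(p,x)=-\T(x)-p$. Conditions (A1)--(A3) and (J$_{k-1}$) hold with $\X_0=\{0\}$, $\lambda=1$ and $L=k$. However, $\cS(0)=\R$, and $\cS(p)=\emptyset$ for $p\ne0$.\qed

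\begin{remark}
Take $k=3$ in the last example. The data are polynomial and $\T$ is maximal monotone. Reversing the signs of $F$ and $\T$ makes $F_0$ monotone instead. So neither monotonicity assumption in Theorem~\ref{thm:main}(b),(c) can be dropped.
\end{remark}

\section{Sharp H\"older Exponents for Least Squares and Related Problems}\label{sec:ls}

\subsection{Monotone Problems on a Ball}
The exponent $1/3$ found in \cite{WH} for the ball coincides with the threshold in Theorem~\ref{thm:main}(c). It therefore persists for nonlinear and nonsymmetric monotone maps, with no condition on their second derivative.

\begin{proposition}\label{prop:vi}
In the setting of Section~\ref{sec:state}, let $\T=N_\B$ and let $F_0$ be monotone and $C^\infty$. Suppose that $\cL_{\bar x}^{-1}(0)=\{\bar x\}$ for some $\bar x\in\Omega$. Then the conclusions of Theorem~\ref{thm:main} hold with $\X_0=\{\bar x\}$ and $\alpha_*=1/3$.
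\end{proposition}
\begin{proof}
It suffices to check (A2) with $\alpha=1/3$. Put $M:=F_0'(\bar x)$. Let $y\in\cL_{\bar x}(x)$ and $h:=x-\bar x$, where $r:=\norm h>0$ and $\varepsilon:=\norm y$ are small. Then
\[
y=-\bar m\bar x+Mh+mx,\qquad m,\bar m\ge0,\qquad m(1-\norm x)=\bar m(1-\norm{\bar x})=0.
\]
If $\norm{\bar x}<1$, then $y=Mh$, and $M$ is injective by uniqueness of the zero. So $r\le C\varepsilon$.

Let $\norm{\bar x}=1$. Then $-\ip{\bar x,h}\ge r^2/2$ and $m\ip{x,h}=mr^2/2$. Pairing $y$ with $h$ gives $(m+\bar m)r\le2\varepsilon$. If $\bar m>0$, we are done. If $\bar m=0$, then $\norm{Mh}\le\varepsilon+m\le3\varepsilon/r$. In this case $\ker M\perp\bar x$, since otherwise $\bar x+\ker M$ would meet $\B$ in a segment of zeros of $\cL_{\bar x}$. Hence $r^2\le-2\ip{\bar x,h}\le C\norm{Mh}\le C\varepsilon/r$.
\end{proof}

\subsection{Parametric Problems with Quadratic Constraints}
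We now let the feasible set move. Let $\cS(p)$ be the set of optimal solutions of
\begin{equation}\label{eq:qc}
\min_x\ f(p,x)\quad\text{s.t.}\quad g_i(p,x)\le0\quad(i\in I),
\end{equation}
where $I$ is finite and all the functions are convex and $C^1$ in $x\in\R^n$. Write $f$ and $g_i$ for these functions at $p_0$, and $\cC$ for the feasible set at $p_0$. We assume the following.
\begin{enumerate}[label=(Q\arabic*)]
\item The values and $x$-gradients of $f(p,\cdot)-f$ and $g_i(p,\cdot)-g_i$ are $O(\norm{p-p_0})$ as $p\to p_0$, uniformly on bounded sets.
\item Each $g_i$ is a polynomial of degree at most two, and $\ell$ of them are not affine. There is a Slater point, that is, a point where all $g_i$ are negative. The set $\X_0:=\cS(p_0)$ is nonempty and compact.
\item The function $f$ has a locally Lipschitz Hessian. For some $\bar x\in\ri\X_0$, we have $\X_0=\cC\cap\Pi$, where
\[
\Pi:=\{x:\ \nabla^2f(\bar x)(x-\bar x)=0,\ \ip{\nabla f(\bar x),x-\bar x}=0\}.
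\]
\end{enumerate}
The set $\cC\cap\Pi$ is the solution set of the problem linearized at $\bar x$, and it always contains $\X_0$. Condition (Q3) holds whenever $f(x)=\phi(Ax)+\ip{a,x}$ with $\nabla^2\phi$ positive definite and locally Lipschitz. Indeed, $\ker\nabla^2f(\bar x)=\ker A$ in that case, so $f$ is constant on $\Pi$. This covers least squares, all convex quadratic objectives and logistic regression.

\begin{theorem}[Upper H\"olderian under Quadratic Constraints]\label{thm:qc}
Assume \textup{(Q1)--(Q3)}, and put $e:=\min\{\ell,n-1\}$. Then $\cS(p)\ne\emptyset$ for $p$ near $p_0$, and
\[
\cS\in\mathcal H_{p_0}\Big(\frac1{2^{e+1}-1}\Big).
\]
If $\Pi$ is a singleton or contains a Slater point, then $\cS\in\mathcal H_{p_0}(1)$.
\end{theorem}

For a quadratic objective and fixed constraints, this exponent follows from an error bound of Wang--Pang type by the usual growth argument, cf.\ \cite[Section~4.4]{BS}. When the constraints move, that argument gives only $2^{-(e+1)}$. Part~II of the proof avoids this loss, although neither solutions nor multipliers need be unique.

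\begin{proof}
\textbf{Part I. Localization.}
Let $\X_1=\X_0+\B$. There are Slater points arbitrarily close to $\bar x$. Choose one, $\hat x$, in the interior of $\X_1$, such that
\[
\max\{f(x)-f(\hat x),\ \max_ig_i(x)\}>0\qquad\text{on the boundary of }\X_1.
\]
By compactness and (Q1), this inequality persists for $p$ near $p_0$, and $g_i(p,\hat x)\le-c$ for all $i$. The feasible points of \eqref{eq:qc} with $f(p,x)\le f(p,\hat x)$ then form a closed convex set that contains $\hat x$ and misses the boundary of $\X_1$. Hence $\emptyset\ne\cS(p)\subseteq\X_1$.

Let $x\in\cS(p)$, with a Lagrange multiplier $\xi\ge0$. Since $f(p,x)\le f(p,\hat x)+\sum_i\xi_ig_i(p,\hat x)$, we have $\norm\xi\le C$. Put
\[
\varepsilon:=\norm{p-p_0},\qquad x_0:=P(x),\qquad h:=x-x_0,\qquad r:=\norm h\le1.
\]
We may assume $r>\varepsilon$. Let $Q_i:=\nabla^2g_i$. By (Q3), the function $D$ of Lemma~\ref{lem:cvx} vanishes on $\X_0$. So that lemma applies with $\nu=\gamma=1$, and in particular $\nabla f(x_0)=\nabla f(\bar x)$.

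\medskip\noindent\textbf{Part II. The multipliers.}
All solutions of the convex problem at $p_0$ have the same multiplier set, the nonempty polyhedron
\[
\Lambda:=\Big\{\bar\xi\ge0:\ \nabla f(\bar x)+\sum_i\bar\xi_i\nabla g_i(\bar x)=0,\ \ \sum_i\bar\xi_ig_i(\bar x)=0\Big\}.
\]
We claim that $\dist(\xi,\Lambda)\le Cr$. Let $\psi:=f+\sum_i\xi_ig_i$. The KKT conditions at $x$ and (Q1) give
\[
\norm{\nabla\psi(x)}\le C\varepsilon,\qquad\norm{\nabla\psi(x_0)}\le Cr,\qquad\xi_i|g_i(x_0)|\le Cr.
\]
By convexity, $\psi(\bar x)\ge\psi(x_0)-Cr$. As $f(\bar x)=f(x_0)$, it follows that $\sum_i\xi_i|g_i(\bar x)|\le Cr$. Thus $\xi_i\le Cr$ whenever $g_i(\bar x)<0$.

If $g_i(\bar x)=0$, then the convex function $g_i$ attains its maximum over $\X_0$ at a relative interior point, so it vanishes on $\X_0$. Hence $Q_i(x_0-\bar x)=0$, that is, $\nabla g_i(x_0)=\nabla g_i(\bar x)$. Combining the two types of indices gives $\norm{\nabla\psi(\bar x)}\le Cr$. The claim now follows from (F3). Fix $\bar\xi\in\Lambda$ with $\norm{\xi-\bar\xi}\le Cr$.

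\medskip\noindent\textbf{Part III. The distance.}
Stationarity at $x$ and at $x_0$, together with convexity of the $g_i$, gives
\begin{align}
\ip{\nabla f(x),h}&\le-\sum_i\xi_i\big(g_i(x)-g_i(x_0)\big)+C\varepsilon r,\label{eq:s1}\\
\ip{\nabla f(x_0),h}&=-\sum_i\bar\xi_i\big(g_i(x)-g_i(x_0)-\tfrac12\ip{Q_ih,h}\big).\label{eq:s2}
\end{align}
By complementarity and feasibility,
\[
\sum_i(\bar\xi_i-\xi_i)\big(g_i(p,x)-g_i(x_0)\big)=\sum_i\bar\xi_ig_i(p,x)+\sum_i\xi_ig_i(x_0)\le0.
\]
Replacing $g_i(p,x)$ by $g_i(x)$ on the left costs at most $C\varepsilon\norm{\xi-\bar\xi}\le C\varepsilon r$. Also $D(x)\le\ip{\nabla f(x)-\nabla f(x_0),h}$. Subtracting \eqref{eq:s2} from \eqref{eq:s1} therefore yields
\begin{equation}\label{eq:key}
D(x)+\tfrac12\sum_i\bar\xi_i\ip{Q_ih,h}\le C\varepsilon r.
\end{equation}
By Lemma~\ref{lem:cvx}, $\norm{\nabla^2f(\bar x)(x-\bar x)}\le C\sqrt{\varepsilon r}$.

Next, $g_i(x)\le C\varepsilon$ and $\xi_i|g_i(x)|\le C\varepsilon$ for all $i$. So \eqref{eq:s1} and \eqref{eq:s2} also give
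\[
-C\varepsilon\le\ip{\nabla f(x_0),h}\le\ip{\nabla f(x),h}\le C\varepsilon.
\]
Since $x_0\in\Pi$, we have $\ip{\nabla f(x_0),h}=\ip{\nabla f(\bar x),x-\bar x}$. As $\varepsilon\le\sqrt{\varepsilon r}$, we conclude that
\[
\dist(x,\Pi)+\sum_i\max\{g_i(x),0\}\le C\sqrt{\varepsilon r}.
\]
Proposition~\ref{prop:wp} now gives $r\le C(\varepsilon r)^{2^{-j-1}}$, that is, $r^{2^{j+1}-1}\le C\varepsilon$. Here $j=0$ if $\Pi$ contains a Slater point, as it does when $\dim\Pi=n$. Otherwise $j=\min\{\ell,\dim\Pi\}\le e$. Both assertions follow.
\end{proof}

\begin{example}
The exponent in Theorem~\ref{thm:qc} is attained by a least squares problem for every $\ell\ge0$ and $n\ge1$. We use the chain of squares familiar from the theory of error bounds, cf.\ \cite{Stu,WP}. In the variables $x_0,\dots,x_{n-1}$, consider
\[
\min\ \tfrac12x_0^2+\tfrac12\sum_{i>e}x_i^2+\tfrac12(px_e-1)^2\quad\text{s.t.}\quad x_i^2\le x_{i-1}\quad(1\le i\le e),
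\]
together with $\ell-e$ copies of the constraint $\norm x^2\le1$. At $p_0=0$, conditions (Q1)--(Q3) hold with $\X_0=\{0\}$. For small $p>0$ the solutions are near $0$, so the extra constraints are inactive. Given $x_e=s$, the least feasible value of $x_0^2$ is $s^{2^{e+1}}$. The optimal $s$ therefore satisfies $2^es^{2^{e+1}-1}=p(1-ps)$. Hence $s\sim(p/2^e)^{1/(2^{e+1}-1)}$ as $p\downarrow0$.
\end{example}

\subsection{Parametric Ball-LS}
Let $\cS$ be the solution mapping of \eqref{eq:ball}, defined for all $(A,b,R)$ with $R\ge0$. Call $(A,b,R)$ \emph{critical} if $\norm{A^\dag b}=R>0$ and $\ker A\ne\{0\}$.

\begin{theorem}[Exact Exponent of Ball-LS]\label{thm:ball}
Let $p_0=(A,b,R)$. The largest $\alpha\in(0,1]$ for which $\cS\in\mathcal H_{p_0}(\alpha)$ is
\[
\alpha=\begin{cases}
1&\text{if $p_0$ is not critical},\\
1/2&\text{if $p_0$ is critical and }b\in\im A,\\
1/3&\text{if $p_0$ is critical and }b\notin\im A.
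\end{cases}
\]
\end{theorem}
\begin{proof}
Write $p=(A',b',R')$, $\varepsilon:=\norm{p-p_0}$ and $x^\dag:=A^\dag b$. If $R=0$, the claim follows from $\cS(p)\subseteq R'\B$. Let $R>0$. Then (Q1)--(Q3) hold with $\ell=1$ and $\Pi=\bar x+\ker A$.

\medskip\noindent\textbf{Part I. Noncritical parameters.}
If $\ker A=\{0\}$, then $\Pi$ is a singleton. If $\norm{x^\dag}<R$, then $x^\dag$ is a Slater point in $\Pi$. Theorem~\ref{thm:qc} gives the exponent $1$ in both cases. If $\norm{x^\dag}>R$, no unconstrained minimizer is feasible. So the closed set $\Lambda\subset[0,\infty)$ does not contain $0$, and \eqref{eq:key} gives $r^2\le C\varepsilon r$.

In the remaining cases $\X_0=\{x^\dag\}$. Fix a unit vector $v\in\ker A$. It is orthogonal to $x^\dag\in\im A^{\mathsf T}$.

\medskip\noindent\textbf{Part II. Critical parameters with $b\in\im A$.}
Let $x\in\cS(p)$. Comparison with the feasible point $(R'/R)x^\dag$ gives $\norm{A'x-b'}\le C\varepsilon$. Hence $\norm{A(x-x^\dag)}\le C\varepsilon$, and so $|\ip{x^\dag,x-x^\dag}|\le C\varepsilon$. Therefore
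\[
\norm{x-x^\dag}^2=\norm x^2-R^2-2\ip{x^\dag,x-x^\dag}\le C\varepsilon.
\]
No larger exponent is possible, because $x^\dag+\sqrt{2Rt}\,v\in\cS(A,b,R+t)$ for $t>0$.

\medskip\noindent\textbf{Part III. Critical parameters with $b\notin\im A$.}
Theorem~\ref{thm:qc} gives the exponent $1/3$. The residual $z:=b-Ax^\dag$ is nonzero and orthogonal to $\im A$. For small $t>0$, let $A':=A+tzv^{\mathsf T}$. Then
\[
\norm{A'x-b}^2=\norm{A(x-x^\dag)}^2+\norm z^2(1-t\ip{v,x})^2\ge\norm z^2(1-2t\ip{v,x}).
\]
At the feasible point $\sqrt{1-s^2/R^2}\,x^\dag+sv$, the left side is at most $Cs^4+\norm z^2(1-ts)^2$. For $s=ct^{1/3}$ with $c$ small, this is at most $\norm z^2(1-ts)$. So every $x\in\cS(A',b,R)$ satisfies $\norm{x-x^\dag}\ge\ip{v,x}\ge ct^{1/3}/2$.
\end{proof}

\begin{remark}
In separable nonlinear least squares, $A$ is a function of further variables. If this function is H\"older continuous with exponent $\beta\le1$ at the reference point, then composition gives the exponent $\alpha\beta$, with $\alpha$ from Theorem~\ref{thm:ball}. This sharpens \cite[Proposition~4.6]{WH}.
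\end{remark}

\section{Conclusion}\label{sec:con}
Monotonicity can replace flatness in the H\"olderian form of Robinson's theorem. No exponent is lost in convex minimization with a Lipschitz Hessian, or in smooth monotone equations with $\alpha\ge1/3$. In the other cases of Theorem~\ref{thm:main}, the worst loss is determined exactly. The estimate for convex functions also leads to the sharp exponent for least squares under moving convex quadratic constraints.

The proof of Theorem~\ref{thm:main}(c) uses only $N$ derivatives, where $N\ge4$ and $N>1/\alpha_*$. We have not determined the best exponent for monotone maps whose smoothness lies between a Lipschitz Jacobian and this order.

\appendix
\section{Basics on Convex Quadratic Systems}\label{sec:app}
The following is a form of the error bound of Wang and Pang \cite{WP}. We include a proof by successive reduction, in the manner of \cite{Stu}, to obtain the exponent in terms of $\ell$ and $\dim\Pi$.

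\begin{proposition}\label{prop:wp}
Let $\Pi\subseteq\R^n$ be a polyhedron. Let $g_i$, $i\in I$, be finitely many convex polynomials of degree at most two, of which $\ell$ are not affine. Suppose that $Z:=\{x\in\Pi:g_i(x)\le0\ (i\in I)\}$ is nonempty, and put
\[
\varrho(x):=\dist(x,\Pi)+\sum_i\max\{g_i(x),0\},\qquad j:=\min\{\ell,\dim\Pi\}.
\]
Then $\dist(x,Z)\le C\varrho(x)^{2^{-j}}$ on each bounded set. If $\Pi$ contains a point where all $g_i$ are negative, this holds with $j=0$.
\end{proposition}
\begin{proof}
The $g_i$ are Lipschitz on bounded sets. After projecting onto $\Pi$, it therefore suffices to consider $x\in\Pi$. If $\hat x\in\Pi$ and $g_i(\hat x)\le-c$ for all $i$, then $(cx+\varrho(x)\hat x)/(c+\varrho(x))\in Z$. This proves the last assertion.

A constraint that is affine on $\Pi$ can be moved into the description of $\Pi$. By (F3), this increases $\varrho$ by at most a constant factor, and it does not increase $j$. Repeating the operation, we may assume that no $g_i$ is affine on $\Pi$, so that $|I|=\ell$. We use induction on $\ell$. The case $\ell=0$ is trivial.

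Let $\ell\ge1$, and suppose that no point of $\Pi$ makes all $g_i$ negative. By the theorem of the alternative \cite[Theorem~21.1]{Roc}, some convex combination $g=\sum_i\theta_ig_i$ is nonnegative on $\Pi$. Thus $g=0$ on $Z$. Fix $z\in Z$ and put $Q:=\nabla^2g$. Since $z$ minimizes $g$ on $\Pi$, both terms in
\[
g(x)=\ip{\nabla g(z),x-z}+\tfrac12\ip{Q(x-z),x-z}
\]
are nonnegative for $x\in\Pi$. Hence $Z$ is contained in the polyhedron
\[
\Pi':=\{x\in\Pi:\ Q(x-z)=0,\ \ip{\nabla g(z),x-z}=0\}.
\]
As $g\le\varrho$, (F3) gives $\dist(x,\Pi')\le C\varrho(x)^{1/2}$ on bounded subsets of $\Pi$.

Each $g_i$ with $\theta_i>0$ is affine on $\Pi'$ but not on $\Pi$. In particular, $\dim\Pi'<\dim\Pi$. Move these constraints into the description of $\Pi'$. The resulting system has the same solution set $Z$, fewer nonaffine constraints, a polyhedron of smaller dimension, and residual at most $C\varrho(x)^{1/2}$. By induction, $\dist(x,Z)\le C(\varrho(x)^{1/2})^{2^{-(j-1)}}$, as required.
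\end{proof}

\end{document}
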